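\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{Unbounded Residuals of Regularized Proximal Newton Methods without Coercivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Vom Dahl and Kanzow proved that the residuals of their regularized proximal Newton method have limit inferior zero if the objective is bounded below, without coercivity or a global Lipschitz condition. We determine limits of this result, with all subproblems solved exactly. We give one nonnegative polynomial in two variables on which the residuals of their method are unbounded, for all admissible parameters and all starting points below its only critical value. From the same points, the gradient norms even tend to infinity if their additional acceptance test is deleted, or if Armijo backtracking is used instead. The same happens for the trust-region Newton method and for adaptive cubic regularization. For the variant without the test and for the line search variant, a nondecreasing Hessian bound $O(L(\|z\|))$ guarantees limit inferior zero if and only if $\int^\infty L^{-1/2}=\infty$, and this is sharp already for convex functions. In particular, both variants are safe on polynomials of degree at most four. We construct a polynomial of degree six on which both fail from an open set of starting points, the line search variant for regularization exponents below $1/2$.

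\section{Introduction}

This paper concerns Newton-type methods for the problem
\begin{equation}\label{problem}
\min_{z\in\R^n}F(z):=f(z)+\varphi(z),\qquad f(z):=\psi(Az-b),
\end{equation}
with a matrix $A$, a vector $b$, and proper lower semicontinuous functions $\psi$ and $\varphi$. We adopt the setting of vom Dahl and Kanzow \cite{DK}.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item For some closed set $\Omega\supseteq\dom\varphi$, the function $\psi$ is $C^2$ in a neighborhood of $A(\Omega)-b$.
\item $\varphi$ is convex, and its restriction to $\dom\varphi$ is continuous.
\item $\inf F>-\infty$.
\end{enumerate}
\end{assumption}

Sublevel sets may be unbounded, and so may the Hessian on them. Nevertheless, the method of \cite{DK} achieves
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|r(z^k)\|=0,
\end{equation}
where $r$ is the prox-gradient residual. Thus the usual stopping test is met for every positive tolerance. The full limit is obtained in \cite{DK} only if $\nabla f$ is uniformly continuous on a set containing the iterates.

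This raises three questions. Does the full limit hold under Assumption~\ref{ass} alone? The method adds a second acceptance test to the usual ratio test; is it needed? Does \eqref{liminf} hold for the corresponding line search method, a possibility raised in the final remarks of \cite{DK}? We show that the full limit fails, that the test is needed, and that Armijo backtracking does not give \eqref{liminf}. One polynomial settles all three questions.

\subsection{Related Work}

The method of \cite{DK} combines the regularized Hessian of Liu, Pan, Wu and Yang \cite{LPWY}, who use a line search and assume a bounded sublevel set, with an update of the regularization parameter that goes back to Ueda and Yamashita \cite{UY}. The recent method of vom Dahl, De Marchi and Kanzow \cite{DMK} uses the ratio test alone, and its stationarity results assume bounded model Hessians. For trust-region methods, Powell \cite{Pow} allowed model Hessians that grow with the iteration counter; see \cite{LO} for complexity bounds. In those works it is the model that is unbounded. Here the model Hessian is exact, and its growth is a property of $f$.

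Mascarenhas \cite{Mas} and Jarre and Toint \cite{JT} gave examples in which Newton's method with a line search converges to a nonstationary point. These examples are built around a prescribed sequence of iterates. Further smooth convex counterexamples are in \cite{BP}. For gradients that are only locally Lipschitz, Varner and Patel \cite{VP} show that many methods which use no function values diverge. For Armijo backtracking and cubic regularization they obtain exploding evaluation counts, rather than a failure of \eqref{liminf}. We know of no earlier polynomial on which these globalized Newton methods produce gradients that tend to infinity.

Our main example modifies $y^2+(xy-1)^2$, the classical polynomial that does not attain its infimum. It exploits an effect familiar from Rosenbrock's function \cite{Ros}: a straight step leaves the floor of a curved valley. The convex example in Section~\ref{sec:growth} prescribes Hessians along a given sequence, an idea also used in \cite{JT}.

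\subsection{Our Contributions}

We write R($p$) for the method of \cite{DK}, where $p>0$ is the constant in the additional test, so that R($0$) is the method without this test. We write LS for the Armijo version, TR for the trust-region Newton method, and ARC for adaptive cubic regularization. All methods use exact Hessians and exact subproblem solutions. Exact solutions are admissible in \cite{DK}, so our counterexamples apply to the results of that paper.

Section~\ref{sec:poly} treats the polynomial
\begin{equation}\label{poly}
f(x,y)=\tfrac12y^2+\tfrac12(11+x^{22})(xy-1)^2.
\end{equation}
For all admissible parameters and every $z^0$ with $f(z^0)<f(0)$, we prove
\begin{align*}
\limsup_{k\to\infty}\|\nabla f(z^k)\|&=\infty\quad\text{for R($p$) with $p>0$},\\
\lim_{k\to\infty}\|\nabla f(z^k)\|&=\infty\quad\text{for R($0$), LS, TR and ARC}.
\end{align*}
For a piecewise polynomial modification of \eqref{poly}, this holds from \emph{every} starting point. Among the five methods, only that of \cite{DK} meets every stopping tolerance on these examples.

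Section~\ref{sec:growth} identifies exactly how much Hessian growth R($0$) and LS tolerate. A bound $O(L(\|z\|))$ with nondecreasing $L\ge1$ guarantees \eqref{liminf} if and only if $\int_0^\infty L^{-1/2}=\infty$. Section~\ref{sec:sextic} shows that six is the smallest degree of a polynomial that is bounded below and on which R($0$) violates \eqref{liminf}. The same holds for LS with regularization exponent $\delta<1/2$. This range contains the value $0.45$ used in the experiments of \cite{DK}.

\subsection{Notation}

Norms are Euclidean or spectral, and $t_+:=\max\{t,0\}$. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C>0$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Unless stated otherwise, constants may depend on the problem and on the run, but not on the iteration. We write $\alpha\sim\beta$ for $\alpha=(1+o(1))\beta$. Symbols introduced in Sections~\ref{sec:poly}--\ref{sec:sextic} are local to their section.

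\section{Preliminaries}

The residual is $r(z):=z-\prox_\varphi(z-\nabla f(z))$. It vanishes exactly at the stationary points of \eqref{problem}. Given $a\ge1$, $\mu>0$ and $z\in\dom\varphi$, put
\[
\Lambda:=a\big[-\lambda_{\min}(\nabla^2\psi(Az-b))\big]_+,\qquad
G:=\nabla^2f(z)+\Lambda A^\top A+\mu I\succeq\mu I.
\]
Let $d=d(z,\mu)$ be the minimizer of $\nabla f(z)^\top d+\frac12d^\top Gd+\varphi(z+d)$. This is a proximal step with parameter $1/\mu$ for a convex function. Hence $\mu\|d(z,\mu)\|$ is nondecreasing in $\mu$, and $d(z,\mu)\to0$ as $\mu\to\infty$. For any step $d$, define
\begin{gather*}
P:=\varphi(z)-\varphi(z+d)-\nabla f(z)^\top d,\\
\pred:=P-\tfrac12d^\top\nabla^2f(z)d,\qquad \ared:=F(z)-F(z+d).
\end{gather*}
For $d=d(z,\mu)$ we have $-\nabla f(z)-Gd\in\partial\varphi(z+d)$. The subgradient inequality and the nonexpansiveness of $\prox_\varphi$ give
\begin{equation}\label{basic}
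\begin{gathered}
P\ge d^\top Gd\ge\mu\|d\|^2,\qquad \pred\ge\tfrac12P,\\
\|r(z)\|\le2\|d\|+\|Gd\|\le2\|d\|+(\|G\|P)^{1/2}.
\end{gathered}
\end{equation}

All our counterexamples belong to the \emph{smooth case} $\varphi=0$, $A=I$, $b=0$, in which $r=\nabla f$. There, a \emph{trial} at $z$ is a pair $(\lambda,d)$ with
\[
\lambda\ge0,\qquad\nabla^2f(z)+\lambda I\succeq0,\qquad(\nabla^2f(z)+\lambda I)d=-\nabla f(z).
\]
The step $d(z,\mu)$ gives a trial with $\lambda=\Lambda+\mu$. Every trial satisfies
\begin{equation}\label{predtrial}
P=d^\top(\nabla^2f(z)+\lambda I)d,\qquad\pred=\tfrac12(P+\lambda\|d\|^2).
\end{equation}

Finally, a \emph{Hessian bound} is a nondecreasing function $L:[0,\infty)\to[1,\infty)$ with
\[
\|A\|^2\|\nabla^2\psi(Az-b)\|\lesssim L(\|z\|)\quad\text{on }\dom\varphi.
\]
By Assumption~\ref{ass}(a), every problem has one.

\section{The Algorithms and their Basic Properties}

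The admissible parameters are
\begin{gather*}
0<c_1<c_2<1,\quad 0<\sigma_1<1<\sigma_2,\quad a\ge1,\quad 0<\nu_{\min}\le\nu_0\le\bar\nu,\\
\delta\in(0,1],\quad\kappa>1+\delta,\quad\eta,\vartheta\in(0,1),\quad c_0\in(0,\tfrac12),\quad p\in[0,\tfrac12).
\end{gather*}
For $p>0$, Algorithm~\ref{alg} is the method of \cite{DK} with exact subproblem solutions. In the notation of that paper, $p=p_{\min}(1-\theta)$. We only consider runs in which no iterate is stationary.

\begin{algorithm}[H]
\caption{The method R($p$)}\label{alg}
\begin{algorithmic}[1]
\State Given $z^0\in\dom\varphi$, put $\bar r_0:=\|r(z^0)\|$.
\For{$k=0,1,\dots$}
\State $\mu_k:=\nu_k\bar r_k^\delta$, \ $d^k:=d(z^k,\mu_k)$.
\If{$\pred\le p\|d^k\|\min\{\|r(z^k)\|,\|r(z^k)\|^\kappa\}$ or $\ared\le c_1\pred$}
\State Reject: $z^{k+1}:=z^k$, \ $\nu_{k+1}:=\sigma_2\nu_k$.
\ElsIf{$\ared\le c_2\pred$}
\State Accept: $z^{k+1}:=z^k+d^k$, \ $\nu_{k+1}:=\min\{\nu_k,\bar\nu\}$.
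\Else
\State Accept: $z^{k+1}:=z^k+d^k$, \ $\nu_{k+1}:=\min\{\max\{\sigma_1\nu_k,\nu_{\min}\},\bar\nu\}$.
\EndIf
\State $\bar r_{k+1}:=\|r(z^{k+1})\|$ if this number is at most $\eta\bar r_k$, and $\bar r_{k+1}:=\bar r_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $\|r(z^k)\|>\eta\bar r_k$. A rejection therefore multiplies $\mu_k$ by exactly $\sigma_2$. The first step tried at each new point has $\mu_k\le\bar\nu\bar r_0^\delta$. The other three methods are as follows.

\begin{description}
\item[LS.] Take $\mu_k=\nu_0\|r(z^k)\|^\delta$, $d^k=d(z^k,\mu_k)$ and $z^{k+1}=z^k+t_kd^k$. Here $t_k$ is the largest $t\in\{1,\vartheta,\vartheta^2,\dots\}$ with $F(z^k)-F(z^k+td^k)\ge c_0tP$. The direction is that of \cite{LPWY}.
\item[TR] (smooth case). Let $d^k$ maximize $\pred$ subject to $\|d\|\le\Delta_k$, where $\Delta_0>0$. If $\ared>c_1\pred$, accept and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise reject and put $\Delta_{k+1}=\sigma_1\Delta_k$.
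\item[ARC] (smooth case). Let $d^k$ maximize $\pred-\frac13M_k\|d\|^3$, where $M_0>0$. If $\ared$ exceeds $c_1$ times this maximum, accept and choose $M_{k+1}\in(0,M_k]$. Otherwise reject and put $M_{k+1}=\sigma_2M_k$.
\end{description}

The steps of TR and ARC come from trials, with $\lambda(\Delta_k-\|d\|)=0$ and $\lambda=M_k\|d\|$, respectively; see \cite{MS} and \cite[Theorem 3.1]{CGT}. By \eqref{predtrial}, both methods accept whenever $\ared>c_1\pred$, and their accepted steps satisfy $\ared\ge\frac13c_1\pred$.

\begin{theorem}[{\cite[Theorem 11]{DK}}]\label{thm:DK}
Under Assumption~\ref{ass}, every run of R($p$) with $p>0$ satisfies \eqref{liminf}.
\end{theorem}

The next three lemmas will force the iterates to leave bounded sets.

\begin{lemma}\label{lem:acc}
If $p>0$, every accumulation point of a run of R($p$) is stationary.
\end{lemma}

\begin{proof}
Otherwise there is an accumulation point $z^*$ and an $R>0$ such that the residuals are bounded away from zero at the iterates within distance $2R$ of $z^*$. Accepted steps from these iterates satisfy $\ared\gtrsim\|d\|$, so their total length is finite. The run can thus travel from distance at most $R$ to distance more than $2R$ only finitely often. It eventually stays within distance $2R$, contrary to Theorem~\ref{thm:DK}.
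\end{proof}

\begin{lemma}\label{lem:length}
Let $L$ be a Hessian bound. If a run of R($0$) or LS violates \eqref{liminf}, then it is unbounded, and
\[
\sum_k\|z^{k+1}-z^k\|\,L(\|z^k\|+1)^{-1/2}<\infty .
\]
\end{lemma}

\begin{proof}
We have $\|r(z^k)\|\gtrsim1$ and hence $\mu_k\gtrsim1$. By \eqref{basic},
\[
P\gtrsim\|d^k\|^2,\qquad P\gtrsim\|r(z^k)\|^2/(1+\|G\|).
\]
Put $L_k:=L(\|z^k\|+1)$. We claim that $P\gtrsim1/L_k$ at every accepted step. For LS this follows from $\|G\|\lesssim L_k+\|r(z^k)\|^\delta\lesssim L_k\|r(z^k)\|^2$.

For R($0$), Taylor's formula gives $|\ared-\pred|\lesssim L_k\|d\|^2$ if $\|d\|\le1$. A rejected step therefore has $\mu\lesssim L_k$ or $\|d\|>1$. In particular, infinitely many steps are accepted. By the monotonicity of $\mu\|d(z,\mu)\|$, an accepted step has $\mu\lesssim L_k$ or $\|d\|\ge1/\sigma_2$. The claim follows in both cases.

Consequently $P\gtrsim\|d^k\|L_k^{-1/2}$ at accepted steps, and both methods satisfy
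\begin{equation}\label{decrease}
F(z^k)-F(z^{k+1})\gtrsim\|z^{k+1}-z^k\|L_k^{-1/2}.
\end{equation}
This proves that the series converges.

Suppose that the run is bounded. Then $L_k\lesssim1$, and $P\gtrsim1$ at accepted steps. In LS, a rejected step size $t$ has $t\|d\|>1$ or, by Taylor's formula and the convexity of $\varphi$, $(1-c_0)P\lesssim t\|d\|^2\lesssim tP$. Hence $t_k\|d^k\|\ge\vartheta$ or $t_k\gtrsim1$. Using \eqref{decrease} in the first case, we see that every accepted step of either method lowers $F$ by a fixed amount. This contradicts $\inf F>-\infty$.
\end{proof}

\begin{lemma}\label{lem:TR}
In the smooth case, let $Z$ be a bounded set on which $\|\nabla f\|\ge\varepsilon>0$. Trials that TR or ARC rejects at points of $Z$ satisfy $\lambda\lesssim1$ and $\|d\|\gtrsim1$. No run of these methods stays in $Z$.
\end{lemma}

\begin{proof}
Let $B$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ within distance one of $Z$. Every trial at a point of $Z$ satisfies
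\[
(\lambda-B)\|d\|\le B,\qquad(\lambda+B)\|d\|\ge\varepsilon,\qquad P\ge\varepsilon^2/(\lambda+B).
\]
If $\lambda\ge2B$, then $\|d\|\le1$ and $|\ared-\pred|\le B\|d\|^2\le(2B/\lambda)\pred$. This proves the first assertion. For a run in $Z$, it follows that $\Delta_k\gtrsim1$ or $M_k\lesssim1$, respectively. Then infinitely many steps are accepted, $\lambda$ is bounded, and $P\gtrsim1$. This contradicts $\inf f>-\infty$.
\end{proof}

\section{Unbounded Residuals on a Polynomial}\label{sec:poly}

Let $f$ be the polynomial \eqref{poly}. With $W:=11+x^{22}$, we have
\[
f(x,y)=v(x)+\tfrac12K(x)\big(y-Y(x)\big)^2,\qquad K:=1+x^2W,\quad Y:=\frac{xW}{K},\quad v:=\frac{W}{2K}.
\]
Thus $f$ has a curved valley $y=Y(x)$ with floor height $v$ and stiffness $K$. Since $W^2>11x^{20}$ and
\begin{equation}\label{vprime}
v'(x)=-x\,\frac{1-11x^{20}/W^2}{(x^2+1/W)^2},
\end{equation}
the origin is the only stationary point. Its value is $11/2$, and $\inf f=0$.

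Fix the sublevel set $S=\{f\le f(z^0)\}$, on which $y$ is bounded. As $f(-z)=f(z)$, it suffices to study points $z=(x,y)\in S$ with large positive $x$. All estimates below hold for large $x$, uniformly in $z\in S$ and in the trial. The rational functions $Y=x^{-1}(1-1/K)$ and $v=\frac12x^{-2}(1-1/K)$ satisfy
\begin{gather*}
Y'=O(x^{-2}),\quad Y''\sim2x^{-3},\quad Y'''=O(x^{-4}),\\
v'\sim-x^{-3},\quad v''\sim3x^{-4},\quad v'''=O(x^{-5}).
\end{gather*}
Moreover, $K\sim x^{24}$ and $K^{(j)}\asymp x^{24-j}$ for $j\le3$.

The quantity that we shall track is
\[
\gamma:=-\partial_yf(z)=-Ku,\qquad\text{where }u:=y-Y(x).
\]
On $S$ we have $Ku^2\lesssim1$, that is, $|\gamma|\lesssim x^{12}$. Define
\[
m:=Y'-\frac{K'}{K}u,\qquad s:=-v'+\tfrac12K'u^2,\qquad
\beta:=v''+\gamma Y''+\Big(\frac{K''}2-\frac{K'^2}{K}\Big)u^2 .
\]
Then
\begin{equation}\label{sizes}
m=O(x^{-2}),\qquad s\asymp x^{-3}+\gamma^2x^{-25},\qquad
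\beta=(2+o(1))\gamma x^{-3}+(3+o(1))x^{-4}.
\end{equation}
For $d=(\xi,\zeta)$ and $w:=\zeta-m\xi$, differentiation gives
\begin{equation}\label{derivs}
\nabla f(z)=(\gamma m-s,\,-\gamma),\qquad d^\top\nabla^2f(z)d=Kw^2+\beta\xi^2 .
\end{equation}
In particular, $\Lambda\le a|\beta|$.

For a trial $(\lambda,d)$, put $\omega:=\lambda/(K+\lambda)$ and $D:=\beta+\lambda+\omega Km^2$. Note that $\omega K\le\lambda$. The number $D$ is a Schur complement of $\nabla^2f(z)+\lambda I$, so $D\ge0$. Eliminating $\zeta$ from the Newton equation yields
\begin{equation}\label{newton}
\begin{gathered}
D\xi=s-\omega m\gamma,\qquad \zeta=\frac{\gamma+Km\xi}{K+\lambda},\\
Kw=(1-\omega)\gamma-\omega Km\xi,\qquad P=D\xi^2+\frac{\gamma^2}{K+\lambda}.
\end{gathered}
\end{equation}
For $t\in(0,1]$, put $\tau:=t\xi$ and $z^+:=z+td$, and mark values at $z^+$ by a plus sign. Let $E:=Y(x+\tau)-Y(x)-Y'(x)\tau$. Then
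\begin{align}
u^+&=u+tw-(K'/K)u\tau-E,\label{uplus}\\
-Ku^+&=(1-t+t\omega)\gamma+(\omega Km-K'\gamma/K)\tau+KE,\label{key}
\end{align}
where $K$ and $K'$ are evaluated at $x$. The last term is about $x^{21}\tau^2$. It is the gradient created by leaving the curved floor.

We call a trial \emph{$C$-moderate} if $\lambda\le C(|\gamma|+x^7)$, and \emph{moderate} if this holds for a fixed constant $C$. Estimates for moderate trials may depend on $C$. The first lemma shows that strongly regularized steps are short, while moderate steps move outwards.

\begin{lemma}\label{lem:size}
\begin{enumerate}[(a)]
\item If $\lambda>5|\gamma|x^{-3}$, then $\|d\|\lesssim x^{-3}/\lambda+x^{-10}$. In particular, a trial that is not $1$-moderate has $\|d\|\lesssim x^{-10}$.
\item A moderate trial satisfies $\omega=o(1)$, $\omega|\gamma|\lesssim1$, $D\xi\sim s$, and $\xi\gtrsim x^{-3}/(|\gamma|+x^7)>0$.
\end{enumerate}
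\end{lemma}

\begin{proof}
(a) By \eqref{sizes}, $D\ge\lambda/2$. Hence
\[
|\xi|\le2s/\lambda+2|m\gamma|/K\lesssim x^{-3}/\lambda+|\gamma|x^{-22}\lesssim x^{-3}/\lambda+x^{-10}.
\]
Moreover, $|\zeta|\lesssim x^{-12}+x^{-2}|\xi|$.

(b) We have $\omega\lesssim(|\gamma|+x^7)x^{-24}=o(1)$ and $\omega|\gamma|\lesssim\gamma^2x^{-24}+x^{-10}\lesssim1$. Thus $\omega|m\gamma|\lesssim s/x$ and $D\xi\sim s$. Finally, $0\le D\lesssim|\gamma|+x^7$.
\end{proof}

Next we show that the quadratic model is accurate on short steps.

\begin{lemma}\label{lem:short}
Suppose that $|\tau|\le x^{-15/2}$, and that $t=1$ or the trial is moderate. Then
\[
f(z)-f(z^+)\sim\pi:=tP-\tfrac12t^2d^\top\nabla^2f(z)d,\qquad \pi\ge\tfrac12(tP+\lambda t^2\|d\|^2).
\]
Consequently, every trial with $\ared\le c_1\pred$ satisfies
\begin{equation}\label{rejected}
\|d\|>x^{-15/2},\qquad\lambda\lesssim|\gamma|x^{-3}+x^{9/2}\lesssim x^9 .
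\end{equation}
\end{lemma}

\begin{proof}
The lower bound for $\pi$ follows from \eqref{predtrial}. Put $e:=t\sqrt K|w|$. By \eqref{uplus}, $u^+=u+U-E$, where $U$ is linear in $(\tau,tw)$ and
\[
\sqrt K|u|\lesssim1,\qquad\sqrt K|U|\lesssim e+|\tau|,\qquad E=\tfrac12Y''\tau^2+O(x^{-4}|\tau|^3).
\]
We expand
\[
f(z^+)=v(x+\tau)+\tfrac12K(x+\tau)\big[(u+U)^2-2(u+U)E+E^2\big]
\]
in $(\tau,tw)$. The terms of order at most two sum to $f(z)-\pi$. The remainder from $v$ is $O(|\tau|^3)$. The remainders from the three terms in the bracket are
\[
O(|\tau|^3+e^2|\tau|),\qquad O\big(x^9\tau^2(e+|\tau|)\big),\qquad O(x^{18}\tau^4).
\]
Since $x^9|\tau|^3\le x^{-6}|\tau|$ and $(x^9\tau^2)^2\le x^{-9/2}|\tau|$, their sum is $o(e^2+x^{-3}|\tau|)$.

It remains to show that $e^2+s|\tau|\lesssim\pi$. From $D\ge0$ we get $-\beta\le2\lambda$. Hence
\[
Kw^2=P-\lambda\|d\|^2-\beta\xi^2\le P+\lambda\|d\|^2,
\]
and $e^2\le2\pi$. For a moderate trial, $P\ge D\xi^2\ge s\xi/2$, so $s|\tau|\le4\pi$. For $t=1$, \eqref{newton} gives
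\[
s|\xi|\le D\xi^2+\omega|\gamma\xi|\le D\xi^2+\frac{\gamma^2}{K+\lambda}+\lambda\xi^2\le2\pi .
\]
This proves the first assertion. For $t=1$ we have $\pi=\pred$, so \eqref{rejected} follows with Lemma~\ref{lem:size}(a).
\end{proof}

The following lemma describes how a moderate descent step changes $\gamma$.

\begin{lemma}\label{lem:step}
There are $C_1,C_2\ge1$ such that every moderate trial and every $t\in(0,1]$ with $f(z^+)\le f(z)$ satisfy $0<\tau<1$ and the following.
\begin{enumerate}[(a)]
\item If $\tau\ge x^{-8}$, then $\gamma^+\ge\min\{\gamma,0\}+\frac12x^5$.
\item If $t=1$, then $\gamma^+\ge-O(x)$. If also $|\gamma|\lesssim x^7$, then $\gamma^+\gtrsim x$.
\item $|\gamma^+|\le C_1(|\gamma|+x^7)$.
\item If $\gamma\ge C_2x^7$, then $\gamma^+\le\gamma-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:size}(b) gives $\tau>0$. Since $K$ is increasing and $z^+\in S$, the left side of \eqref{key} is $O(x^{12})$. The coefficient of $\tau$ in \eqref{key} is $O(x^5+|\gamma|/x)=O(x^{11})$. If $\tau\ge1$, the convexity of $Y$ on $[x,\infty)$ gives $KE\gtrsim x^{21}\tau$, which contradicts \eqref{key}. Hence $\tau<1$, and $KE\sim Q:=x^{21}\tau^2$. Multiplying \eqref{key} by $K(x+\tau)/K(x)=1+O(\tau/x)$, we obtain
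\begin{equation}\label{recursion}
\gamma^+=(1-t+t\omega)\gamma+(1+o(1))Q+O\big((x^5+|\gamma|/x)\tau\big).
\end{equation}

(a) Here $Q\ge x^{13}\tau\ge x^5$, so the last term is $o(Q)$. Also $0\le1-t+t\omega\le1$.

(b) Since $\omega|\gamma|\lesssim1$, we have $\gamma^+\ge\frac12x^{21}\tau^2-O(x^{11}\tau+1)\ge-O(x)$. If $|\gamma|\lesssim x^7$, then $\tau\gtrsim x^{-10}$ by Lemma~\ref{lem:size}(b). Thus $Q\gtrsim x$, and the other terms of \eqref{recursion} are $O(1+x^6\tau)=o(Q)$.

(c) Put $N:=|\gamma|+x^7$. From $f=v+\gamma^2/(2K)$ and $f(z^+)\le f(z)$, we get
\[
|\gamma^+|^2\lesssim\gamma^2+x^{21}\tau=\gamma^2+x^{21/2}Q^{1/2}.
\]
By \eqref{recursion}, $Q\lesssim N+|\gamma^+|$. Therefore $|\gamma^+|^2\lesssim N^2+N^{3/2}(N+|\gamma^+|)^{1/2}$, which implies $|\gamma^+|\lesssim N$.

(d) Here $D\ge\beta\ge\gamma x^{-3}$, so $\xi\lesssim1/\gamma+\gamma x^{-22}=o(1)$. Hence
\[
Q\le tx^{21}\xi^2\lesssim t\gamma\,(C_2^{-3}+x^{-11}),
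\]
with a constant independent of $C_2$. The last term of \eqref{recursion} is $o(t\gamma)$. For large $C_2$, this gives $\gamma^+\le(1-t/2)\gamma\le\gamma-\tau$.
\end{proof}

We now come to the methods without the additional test. A run \emph{avoids the origin} if $\inf_k\|z^k\|>0$. All five methods are descent methods, so this is automatic if $f(z^0)<11/2$.

\begin{theorem}\label{thm:four}
Apply R($0$), LS, TR or ARC, with any admissible parameters, to the polynomial \eqref{poly}. Every run that avoids the origin satisfies
\[
\|z^k\|\to\infty,\qquad f(z^k)\to\inf f,\qquad\|\nabla f(z^k)\|\gtrsim\|z^k\|\quad\text{for large }k.
\]
In particular, $\|\nabla f(z^k)\|\to\infty$ whenever $f(z^0)<11/2$.
\end{theorem}

\begin{proof}
Write $z^k=(x_k,y_k)$. By Lemmas~\ref{lem:length} and \ref{lem:TR}, $\{x_k\}$ is unbounded. We first show that all trials are eventually moderate.

For LS, $\lambda\le a|\beta|+\nu_0\|\nabla f\|^\delta\lesssim1+|\gamma|$. For R($0$), the first trial at a point has $\lambda\lesssim1+|\gamma|$, and the later ones are moderate by \eqref{rejected}. So these two methods produce only moderate trials when $|x|$ is large. By Lemma~\ref{lem:size}(b), $|x_k|$ is nondecreasing once it is large.

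For TR and ARC, put $X_k:=\max_{j\le k}|x_j|$. Apply Lemma~\ref{lem:TR} to the iterates with $|x_j|$ below a fixed threshold, and \eqref{rejected} to the others. This gives
\[
\Delta_k\gtrsim(1+X_k)^{-15/2},\qquad M_k\lesssim(1+X_k)^{33/2}.
\]
Suppose that $|x_k|=X_k$ is large and that the trial is not $1$-moderate. Lemma~\ref{lem:size}(a) then gives $\Delta_k=\|d\|\lesssim X_k^{-10}$ for TR, and $M_k=\lambda/\|d\|\gtrsim X_k^{17}$ for ARC. Both are impossible. The trial is thus $1$-moderate, and Lemma~\ref{lem:size}(b) shows that $|x_{k+1}|=X_{k+1}$. By induction, all later trials are $1$-moderate.

For each of the four methods, we may now discard an initial segment and all rejected iterations. By symmetry, we may assume that $x_k\uparrow\infty$. Every step has $t=1$ or $\tau\ge x^{-8}$. Indeed, $c_0<1/2$, so by Lemma~\ref{lem:short} the line search rejects $t$ only if $t\xi>x^{-15/2}$. Thus (a) or (b) of Lemma~\ref{lem:step} applies at every step. We use that lemma three times.

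First, by (a) and (b), the inequality $\gamma_k\ge-x_k^7$ holds after one full step or after finitely many damped steps, and it then persists.

Second, $\sum_k\tau_k=\infty$, so (d) shows that $\gamma_k<C_2x_k^7$ for arbitrarily large $k$. From such an index on, (c) and (d) give $\gamma_k\le C_1(C_2+1)x_k^7$ by induction. Hence $|\gamma_k|\lesssim x_k^7$.

Third, (a) and the second part of (b) now show that $\gamma_k$ becomes positive, stays positive, and satisfies $\gamma_{k+1}\gtrsim x_k\sim x_{k+1}$.

Thus $\|\nabla f(z^k)\|\ge\gamma_k\gtrsim\|z^k\|$. Finally, $f(z^k)=v(x_k)+O(x_k^{-10})\to0$.
\end{proof}

The additional test prevents this behavior, by Theorem~\ref{thm:DK}. It cannot keep the residuals bounded, however. To do so, the test would have to hold with near equality at every point, and this is incompatible with the geometric update of $\mu_k$.

\begin{theorem}\label{thm:main}
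Apply R($p$) with $p>0$, and any admissible parameters, to the polynomial \eqref{poly}. Every run that avoids the origin, in particular every run with $f(z^0)<11/2$, satisfies
\[
\liminf_{k\to\infty}\|\nabla f(z^k)\|=0,\qquad\limsup_{k\to\infty}\|\nabla f(z^k)\|=\infty .
\]
\end{theorem}

\begin{proof}
The first equality is Theorem~\ref{thm:DK}. By Lemma~\ref{lem:acc}, $|x_k|\to\infty$. By Lemma~\ref{lem:size}, the sign of $x_k$ is eventually constant, say positive. Suppose that $g:=\|\nabla f\|$ is bounded along the run. Then $\gamma=O(1)$, $s\sim x^{-3}$, and $\beta,\Lambda=O(x^{-3})$.

\emph{Step 1: The additional test is active.} By Lemma~\ref{lem:step}(b), for every $C$ only finitely many accepted trials are $C$-moderate. So the accepted trials $(\lambda,d)$ satisfy $\lambda/x^7\to\infty$. Eventually each of them follows a rejected trial $(\lambda',d')$ at the same point, with $\lambda/\sigma_2\le\lambda'\le\lambda$. By \eqref{rejected}, the latter passed the ratio test. Hence
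\begin{equation}\label{sandwich}
\frac{\pred'}{\|d'\|}\le p\min\{g,g^\kappa\}<\frac{\pred}{\|d\|}.
\end{equation}
Put $h:=\omega|\gamma|/s$, and define $h'$ in the same way from $\lambda'$. Then $h'\le h\le\sigma_2h'$. Since $D\sim\lambda$ and $|\gamma|/(K+\lambda)=hs/\lambda$, equations \eqref{newton} give
\begin{equation}\label{components}
\lambda\xi/s=1+o(1+h),\qquad\lambda|\zeta|/s=h+o(1+h).
\end{equation}
Inserting this into $2\,\pred=D\xi^2+\gamma^2/(K+\lambda)+\lambda\|d\|^2$, we find
\begin{equation}\label{quotient}
\frac{\pred}{\|d\|}\sim\frac{s(2+h^2)+|\gamma|h}{2\sqrt{1+h^2}}\ge s .
\end{equation}
The same formulas hold for the rejected trial.

\emph{Step 2: The test holds with near equality.} By \eqref{sandwich} and \eqref{quotient}, $g^\kappa\gtrsim s$. As $\kappa>1$ and $s\to0$, it follows that $g/s\to\infty$. By \eqref{derivs},
\begin{equation}\label{gamma}
g\sim|\gamma|,\qquad|\gamma|/s\to\infty
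\end{equation}
along the whole run. If $h'\to\infty$ on a subsequence, then \eqref{sandwich} and \eqref{quotient} give $(\frac12-o(1))|\gamma|\le pg$ there, contrary to $p<1/2$. So $h'$ and $h$ are bounded, and $\xi\sim s/\lambda$ by \eqref{components}. In particular, $x$ eventually increases, in steps that tend to zero.

Now use \eqref{key} with $t=1$. Its first term has modulus $hs=O(s)$, and its second term is $o(s)$. Hence
\[
\gamma^+=(1+o(1))x^{15}/\lambda^2+O(s).
\]
By \eqref{gamma} at the new point, $\gamma^+\sim x^{15}/\lambda^2$ and $\lambda=o(x^9)$. Therefore $h'\le h\le\lambda|\gamma|/(Ks)=o(x^{-12})$. By \eqref{quotient}, both outer terms of \eqref{sandwich} are now asymptotic to $s$. Thus $g\to0$ and $pg^\kappa\sim s$. Using this also at the new point, we obtain for the accepted parameter $\mu=\lambda-\Lambda$ that
\begin{equation}\label{forced}
g\sim(px^3)^{-1/\kappa},\qquad\mu\sim p^{1/(2\kappa)}x^{\alpha},\qquad\alpha:=\tfrac12(15+3/\kappa).
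\end{equation}

\emph{Step 3: The parameter cannot follow \eqref{forced}.} The accepted values of $\nu_k$ tend to infinity. So $\nu$ is reset to $\bar\nu$ after every late acceptance, and every late accepted $\mu$ equals $\bar\nu\bar r^\delta$ times an integer power of $\sigma_2$.

Number the distinct iterates consecutively, and let $g_i$ and $\mu_i$ be the gradient norm and the accepted parameter at the $i$th one. Fix $\varrho>1$ with $\varrho^{-3/\kappa}>\eta$. Since $g_i\to0$, there are arbitrarily large $j$ at which $\bar r$ is reset to $g_j$. For such a $j$, consider all $i\ge j$ with $x_i\le\varrho x_j$. By \eqref{forced}, $g_i>\eta g_j$, so $\bar r$ is constant on this stretch. The quotients $\mu_{i+1}/\mu_i$ within the stretch are then integer powers of $\sigma_2$. By \eqref{forced} they tend to one, so they equal one if $j$ is large. At the last point of the stretch, however, $x_i\sim\varrho x_j$, and \eqref{forced} gives $\mu_i/\mu_j\to\varrho^\alpha>1$. This is a contradiction.
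\end{proof}

A small modification removes the restriction on the starting point.

\begin{corollary}\label{cor:all}
For the nonnegative $C^3$ function $f(x,y)+40(1-x)_+^4$, the conclusions of Theorems~\ref{thm:four} and \ref{thm:main} hold for every starting point in $\R^2$.
\end{corollary}

\begin{proof}
By \eqref{vprime}, $v'<0$ for $x>0$, and $|v'|\le144$ everywhere. So the new floor height $v+40(1-x)_+^4$ has a negative derivative on $\R$, and there is no stationary point. On each sublevel set, $y$ is bounded and $x$ is bounded below. The function is unchanged for $x\ge1$, so Lemmas~\ref{lem:size}--\ref{lem:step} and both proofs apply as they stand.
\end{proof}

\section{The Exact Growth Condition}\label{sec:growth}

We now determine for which Hessian bounds the additional test can be omitted.

\begin{theorem}\label{thm:growth}
Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. Fix one of the methods R($0$) and LS, with any admissible parameters.
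\begin{enumerate}[(a)]
\item If $\int_0^\infty L^{-1/2}=\infty$, then \eqref{liminf} holds for every run on every problem that satisfies Assumption~\ref{ass} and has the Hessian bound $L$.
\item If $\int_0^\infty L^{-1/2}<\infty$, then there is a convex $f\in C^\infty(\R^2)$ that has the Hessian bound $L$ and attains its minimum, and a run that accepts every full step, such that
\[
\inf_k\|\nabla f(z^k)\|>0,\qquad\inf_kf(z^k)>\min f.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The $k$th term of the series in Lemma~\ref{lem:length} is at least $\int_{\|z^k\|}^{\|z^{k+1}\|}L(t+1)^{-1/2}\,dt$. The series therefore diverges for every unbounded run, and the lemma gives \eqref{liminf}.

(b) We first choose the iterates and then the Hessians. Let $\Phi\in C^\infty(\R)$ vanish on $(-\infty,0]$, with $\Phi''>0$ on $(0,\infty)$ and with $\Phi',\Phi''$ bounded. Put
\[
\ell(x,y):=y+\sqrt{1+x^2}-x,\qquad f_0:=\Phi\circ\ell .
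\]
Then $f_0$ is convex, $\|\nabla^2f_0\|\le B$ for some $B$, and $\nabla^2f_0\succ0$ where $\ell>0$. On the strip $\{1\le\ell\le2\}$, the norm of $\nabla f_0$ lies in an interval $[g_-,g_+]\subset(0,\infty)$. Let $\mathbf n:=\nabla f_0/\|\nabla f_0\|$ there; its first component is negative. Let $\mathbf t$ be the unit vector orthogonal to $\mathbf n$ whose first component is positive. That component is at least $1/\sqrt5$.

Put $\mu_+:=\bar\nu g_+^\delta$ and $\Gamma:=8(\mu_++B)/g_-$. For $0<\varepsilon\le\min\{1/2,1/\Gamma\}$, define $z^0:=(0,1)$ and
\[
z^{k+1}:=z^k+d^k,\qquad d^k:=\varepsilon_k\mathbf t(z^k)-\Gamma\varepsilon_k^2\mathbf n(z^k),\qquad\varepsilon_k:=\varepsilon L(x_k)^{-1/2}.
\]
As long as $z^k$ is in the strip, we have $\|d^k\|^2\le2\varepsilon_k^2$ and $\varepsilon_k/\sqrt5\le x_{k+1}-x_k\le1$. Moreover, $P_k:=-\nabla f_0(z^k)^\top d^k$ satisfies
\begin{equation}\label{convexstep}
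4(\mu_++B)\|d^k\|^2\le P_k\le\Gamma g_+\varepsilon_k^2,\qquad\tfrac78P_k\le f_0(z^k)-f_0(z^{k+1})\le P_k .
\end{equation}
The total decrease is thus at most
\[
\sqrt5\,\Gamma g_+\varepsilon\sum_kL(x_k)^{-1/2}(x_{k+1}-x_k)\le\sqrt5\,\Gamma g_+\varepsilon\Big(1+\int_0^\infty L^{-1/2}\Big).
\]
Choose $\varepsilon$ so that this is less than $\Phi(2)-\Phi(1)$. By induction, all $z^k$ lie in the strip. Also $x_k\to\infty$, since otherwise $\varepsilon_k$ would be bounded away from zero.

Let $\mu_k\le\mu_+$ be the parameters that the method computes from the gradients $\nabla f_0(z^k)$ if every step has $\ared>c_2\pred$. Put $q^k:=-\nabla f_0(z^k)-\mu_kd^k$. Then $(q^k)^\top d^k\ge\frac34P_k\gtrsim\varepsilon_k^2$. The matrix
\[
H_k:=\frac{q^k(q^k)^\top}{(q^k)^\top d^k}+I-\frac{d^k(d^k)^\top}{\|d^k\|^2}
\]
is positive definite, with $(H_k+\mu_kI)d^k=-\nabla f_0(z^k)$ and $\|H_k\|\lesssim L(x_k)$.

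It remains to insert these Hessians, for which we use a logarithmic cutoff. Since $y_k>0$, there are disjoint balls with centers $z^k$ and radii $R_k\le1$ on which $\ell>0$ and $\|z\|\ge x_k$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $e_k\in(0,1)$, put
\begin{gather*}
\chi_k(z):=\chi\big(e_k\log(\|z-z^k\|/R_k)\big),\qquad\chi_k(z^k):=1,\\
f(z):=f_0(z)+\tfrac12\sum_k\chi_k(z)\,(z-z^k)^\top\big(H_k-\nabla^2f_0(z^k)\big)(z-z^k).
\end{gather*}
The sum is locally finite, and $\|z-z^k\|^j\|\nabla^j\chi_k(z)\|=O(e_k)$ for $j=1,2$. If $R_k$ and $e_k$ are small, then $\nabla^2f$ is as close as we wish, on the $k$th ball, to $\chi_kH_k+(1-\chi_k)\nabla^2f_0(z^k)$. We can thus make $f$ convex with the Hessian bound $L$. It vanishes on the open set $\{\ell<0\}$, so $\min f=0$.

At $z^k$, the function $f$ has the value and gradient of $f_0$, and the Hessian $H_k$. Hence $d(z^k,\mu_k)=d^k$. By \eqref{predtrial} and \eqref{convexstep}, $\ared\ge\frac78P_k>\frac58P_k\ge\pred$. The method therefore generates $\{z^k\}$, along which $\|\nabla f\|\ge g_-$ and $f\ge\Phi(1)>0$.
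\end{proof}

\section{The Smallest Degree}\label{sec:sextic}

If $\psi$ is a polynomial of degree at most four, then $L(t)=1+t^2$ is a Hessian bound, and Theorem~\ref{thm:growth}(a) applies. A polynomial of degree five is not bounded below. We now show that degree six suffices for a counterexample.

We use seven variables $z_j$, indexed by $j\in J:=\{-1,1,2,4,6,7,8\}$. Let
\begin{equation}\label{sextic}
f(z):=\tfrac12z_{-1}^2+\tfrac12\sum_{i=1}^6h_i(z)^2,
\end{equation}
where
\begin{align*}
h_1&:=z_8(z_{-1}z_2-z_1),&h_2&:=z_8(z_1^2-z_2),&h_3&:=z_8(z_2^2-z_4),\\
h_4&:=z_8(z_4^2-z_8),&h_5&:=z_8(z_1z_7-z_8),&h_6&:=z_8(z_6z_8-z_7^2).
\end{align*}
All $h_i$ vanish on the curve $z_j=T^j$. Write $h_i=U_i-V_i$ as a difference of two monomials, in the displayed order. Let $v_i\in\R^J$ be the exponent vector of $U_i/V_i$, and let $\mathbf e_j$ be the coordinate vectors. Each $v_i$ is orthogonal to $\iota:=(j)_{j\in J}$. The vectors $v_1,\dots,v_6,\mathbf e_8$ form a basis: if $u$ is orthogonal to all of them, then $u_8,u_4,u_2,u_1,u_{-1},u_7,u_6$ vanish in turn.

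For $z>0$, put $T:=z_8^{1/8}$. We work in the open set
\[
\mathcal T:=\big\{z>0:\ |h_i|<T^{-19}U_i\ (i\le5),\ \ |h_6|<T^{-35}U_6\big\}.
\]
Estimates in this section refer to $T\to\infty$. They are uniform on $\mathcal T$ and do not depend on a starting point. Taking logarithms shows that on $\mathcal T$
\[
z_j\sim T^j,\qquad(U_1,\dots,U_6)\sim(T^9,T^{10},T^{12},T^{16},T^{16},T^{22}),\qquad|h_i|U_i\lesssim T^{13}.
\]

\begin{lemma}\label{lem:sextic}
On $\mathcal T$, we have $\Lambda=O(T^{-3})$. Fix $e\in[0,1)$, and let $(\lambda,d)$ be a trial at $z\in\mathcal T$ with $1\lesssim\lambda\lesssim T^e$. If $T$ is large, then
\[
z+d\in\mathcal T,\qquad d_8\asymp T^{-10}/\lambda,\qquad\ared\sim\pred,\qquad\|\nabla f(z+d)\|\asymp T^2/\lambda^2 .
\]
More precisely, $\|\nabla f(z+d)\|\sim T^2/(64\lambda)^2$.
\end{lemma}

\begin{proof}
We use the relative step $u_j:=d_j/z_j$. Then $\nabla h_i^\top d=U_iw_i^\top u$ with $w_i=v_i+O(T^{-19})$. The basis property gives
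\begin{equation}\label{basis}
\|u\|\lesssim|u_8|+\max_i|w_i^\top u|.
\end{equation}
For every $d$,
\begin{equation}\label{hess6}
d^\top\nabla^2f(z)d=\sum_iU_i^2(w_i^\top u)^2+O(T^{13}\|u\|^2).
\end{equation}
As $U_i^2\gtrsim T^{18}$, the right side is at least $-O(T^{13})u_8^2=-O(T^{-3})d_8^2$. This proves the bound on $\Lambda$.

Multiply the $j$th Newton equation by $z_j$. With $s_i:=U_i(h_i+U_iw_i^\top u)$, the system becomes
\begin{equation}\label{newton6}
\sum_is_iw_i+\lambda T^{16}u_8\mathbf e_8=-z_{-1}^2\mathbf e_{-1}+O(\lambda T^{14}\|u\|).
\end{equation}
Hence $|s_i|+\lambda T^{16}|u_8|\lesssim T^{-2}+\lambda T^{14}\|u\|$, and
\[
w_i^\top u=s_i/U_i^2-h_i/U_i=O(T^{-19}+\lambda T^{-4}\|u\|).
\]
Insert these bounds into \eqref{basis} and absorb the terms that contain $\|u\|$. Since $\lambda=o(T)$, we get $\|u\|\lesssim\alpha:=T^{-18}/(64\lambda)$. It follows that $s_i=O(T^{-2})$ and $v_i^\top u=o(\alpha)$. Taking the inner product of \eqref{newton6} with $\iota$ gives $8\lambda T^{16}u_8\sim T^{-2}$, that is, $u_8\sim8\alpha$. Thus
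\[
u=\alpha(\iota+o(1)),
\]
which proves the claim on $d_8$.

Let $R_i=O(U_i\|u\|^2)$ be the nonlinear part of $h_i(z+d)$ as a function of $d$. Then $h_i(z+d)=s_i/U_i+R_i$. For $i\le5$, this gives $U_ih_i(z+d)=O(T^{-2})$, and so $h_i(z+d)/U_i=O(T^{-20})$. For $i=6$,
\[
R_6/U_6=2u_6u_8+u_8^2-u_7^2-2u_7u_8+o(\alpha^2)=(96+64-49-112+o(1))\alpha^2,
\]
whereas $s_6/U_6^2=O(T^{-46})=o(\alpha^2)$. Therefore $h_6(z+d)/U_6\sim-\alpha^2=O(T^{-36})$, and $z+d\in\mathcal T$.

The terms $h_1,\dots,h_5$ and $z_{-1}$ contribute $O(1/T)$ to $\nabla f(z+d)$. Since $\|\nabla h_6\|\sim T^{16}$, the contribution of $h_6$ has norm asymptotic to $T^{38}\alpha^2=T^2/(64\lambda)^2$, which tends to infinity. This proves the formula for the gradient.

Finally, put $l_i:=U_iw_i^\top u$. By \eqref{basis} and \eqref{hess6}, $P\gtrsim\sum_il_i^2+T^{16}\|u\|^2$. Hence $R_i^2\lesssim T^{44}\|u\|^4\lesssim T^8\|u\|^2=o(P)$, and
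\[
|\ared-\pred|\lesssim\sum_i\big(|l_iR_i|+R_i^2\big)+T^{13}\|u\|^3=o(P).
\]
As $\pred\ge P/2$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:sextic}
\begin{enumerate}[(a)]
\item If Assumption~\ref{ass} holds and $\psi$ is a polynomial of degree at most four, then R($0$) and LS satisfy \eqref{liminf}.
\item Apply R($0$) with any admissible parameters, or LS with admissible parameters and $\delta<1/2$, to the nonnegative polynomial \eqref{sextic} of degree six. There is a nonempty open set of starting points from which $\|\nabla f(z^k)\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was noted above. For (b), take all $z^0\in\mathcal T$ with $1<\|\nabla f(z^0)\|<2$ and with $T$ above a threshold that depends on the parameters. This set is open. It is also nonempty. Indeed, $\|\nabla f\|=1/T$ at the point $z_j=T^j$. Multiplying $z_6$ by a factor that grows from $1$ to $1+3T^{-38}$ keeps this point in $\mathcal T$ and raises $\partial f/\partial z_6$ to $3$.

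For R($0$), suppose that all steps so far were accepted and that $\bar r$ was not reset. Then $\nu_{\min}\le\mu_k\le2\bar\nu$. By Lemma~\ref{lem:sextic} with $e=0$, the next step is accepted and ends in $\mathcal T$, at a point where $\|\nabla f\|\asymp T^2$. So $\bar r$ is not reset, and the induction continues.

For LS, suppose that $z^k\in\mathcal T$ and $1\le\|\nabla f(z^k)\|\le T^2/\nu_0^2$. Then $\nu_0\le\lambda\lesssim T^{2\delta}$. By Lemma~\ref{lem:sextic} with $e=2\delta$, the full step is accepted and ends in $\mathcal T$. Moreover,
\[
T^{2-4\delta}\lesssim\|\nabla f(z^{k+1})\|\le T^2/\nu_0^2,
\]
so the induction continues.

In both cases $z_8$ grows by $d_8\gtrsim T^{-11}$ in every step. Hence $T\to\infty$ along the run, and $\|\nabla f(z^k)\|\to\infty$.
\end{proof}

\section{Final Remarks}

The global convergence theorem of \cite{DK} is sharp in two respects, already for polynomials. Its limit inferior cannot be strengthened even to boundedness of the residuals, and the additional acceptance test cannot be deleted. Without that test, or with Armijo backtracking, the guarantee survives exactly for the Hessian bounds with $\int^\infty L^{-1/2}=\infty$.

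All our results concern exact subproblem solutions. A particular truncated solver may behave differently on the examples, and we have not proved Theorem~\ref{thm:growth}(a) for inexact solutions. Line search methods with a further safeguard on the direction, such as that of \cite{KL}, are also not covered. The degree $26$ of \eqref{poly} is not claimed to be minimal. The smallest degree of a counterexample remains open for R($p$) with $p>0$, for TR and ARC, and for LS with $\delta\ge1/2$.

\begin{thebibliography}{99}\small
\bibitem{BP} J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
\bibitem{CGT} C. Cartis, N.I.M. Gould, Ph.L. Toint: Adaptive cubic regularisation methods for unconstrained optimization. Part I. Math. Program. 127 (2011).
\bibitem{DMK} S. vom Dahl, A. De Marchi, C. Kanzow: Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627.
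\bibitem{DK} S. vom Dahl, C. Kanzow: An inexact regularized proximal Newton method without line search. arXiv:2404.02635.
\bibitem{JT} F. Jarre, Ph.L. Toint: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. 158 (2016).
\bibitem{KL} C. Kanzow, T. Lechner: Globalized inexact proximal Newton-type methods for nonconvex composite functions. Comput. Optim. Appl. 78 (2021).
\bibitem{LO} G. Leconte, D. Orban: Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization. Les Cahiers du GERAD G-2023-65.
\bibitem{LPWY} R. Liu, S. Pan, Y. Wu, X. Yang: An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119.
\bibitem{Mas} W.F. Mascarenhas: Newton's iterates can converge to non-stationary points. Math. Program. 112 (2008).
\bibitem{MS} J.J. Mor\'e, D.C. Sorensen: Computing a trust region step. SIAM J. Sci. Stat. Comput. 4 (1983).
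\bibitem{Pow} M.J.D. Powell: On the global convergence of trust region algorithms for unconstrained minimization. Math. Program. 29 (1984).
\bibitem{Ros} H.H. Rosenbrock: An automatic method for finding the greatest or least value of a function. Comput. J. 3 (1960).
\bibitem{UY} K. Ueda, N. Yamashita: A regularized Newton method without line search for unconstrained optimization. Comput. Optim. Appl. 59 (2014).
\bibitem{VP} C. Varner, V. Patel: The challenges of optimization for data science. arXiv:2404.09810.
\end{thebibliography}

\end{document}
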